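# Certifying Evidence in VAE: A Threshold at the Data Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Measuring the variational gap of a VAE, or comparing two models, requires an upper bound on the evidence (log-likelihood). The bounds in use hold only in expectation or only on simulated data, so the number computed on a real test set carries no guarantee. We determine when such a guarantee is possible in polynomial time for Gaussian VAEs with a two-layer leaky ReLU decoder, whose weights are arbitrary up to normalization and a small random perturbation. There is a threshold where the hidden width $m$ meets the data dimension $D$. For $m\le D^{1-\varepsilon}$, we give a deterministic two-sided bound that is valid for every input and asymptotically tight on data from the model. For $m\ge D^{1+\varepsilon}$, under the Learning With Errors assumption, no efficient and valid upper bound improves on the likelihood of a perfect reconstruction by more than $o(D)$. This holds even with access to all weights and to an exact posterior sample.

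## 1 INTRODUCTION

A variational autoencoder (VAE) (Kingma and Welling, 2013) is trained and evaluated through a lower bound. If $X=p(x|z)p(z)/q(z|x)$ is the importance weight of a code $z\sim q(\cdot|x)$, then the evidence exceeds the ELBO by
$$\text{variational gap}=\log\mathbb EX-\mathbb E\log X. \tag{1}$$
Lower bounds alone cannot show that one model is better than another. Struski et al. (2023) therefore introduced the upper bound
$$\log \mathbb EX\le\mathbb E\log X+\log\mathbb E\,\frac YX, \tag{2}$$
where $Y$ is an independent copy of $X$, and tightened it by averaging weights. They point out that the expectations must be estimated, and that the estimates are sensitive to outliers and are no longer rigorous bounds. For instance, suppose that $X=1$, except that $X=10^{100}$ with probability $10^{-30}$. The evidence is about $161$, but any realistic sample reports $0$ for both bounds.

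This example shows only that importance weights are not enough. An evaluator also has the parameters of the network, and a typical network is not an adversarial one. So we ask whether *any* efficient algorithm can return an upper bound that is valid on all inputs and tight on typical ones.

The answer depends on the width $m$ of the decoder. Table 1 summarizes it, with $d$ denoting the latent dimension.

**Table 1:** Excess over the evidence of the upper bounds that can be certified in polynomial time (lower is better), for at most $D$ test points drawn from the model.

| WIDTH | LATENT DIMENSION | INPUT BESIDES WEIGHTS AND DATA | EXCESS IN NATS |
|---|---|---|---|
| $dD^{\varepsilon}\le m\le D^{1-\varepsilon}$ | $d\le D^{\varepsilon/6}$ | none | $o(1)$ |
| $dD^{\varepsilon}\le m\le D^{1-\varepsilon}$ | $d\le D^{1/2-\varepsilon}$ | posterior sample | $o(d)$ |
| $m\ge D^{1+\varepsilon}$ | $d\le D^{1-\varepsilon}$ | posterior sample | at least $D/2-o(D)$, under LWE |

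Our contributions are the following:

- we construct a computable interval that always contains the evidence, and prove that it is short for narrow decoders (Theorems 1 and 2),
- we prove under Learning With Errors (LWE) that every normalized wide decoder, once perturbed, is indistinguishable from one that reconstructs almost the whole test set almost perfectly from hidden codes (Theorem 3),
- we deduce that wide decoders admit no nontrivial certified upper bound, no nontrivial upper bound in expectation with polynomial variance, and no certified comparison of models (Corollaries 1–3 and Section 4).

## 2 RELATED WORK

Upper bounds on the evidence include CUBO (Dieng et al., 2017), TVO (Masrani et al., 2019), the bound (2), and its higher-order versions (Mazur et al., 2025). The recent TUBE (Ivanov et al., 2026) has an unbiased estimator, so it is valid in expectation. Bidirectional Monte Carlo (Grosse et al., 2015) is valid with high probability, but it needs an exact posterior sample, which in general is available only for simulated data. Obstacles for methods that see only samples were identified by Chatterjee and Diaconis (2018) and by McAllester and Stratos (2020). These obstacles do not apply to algorithms that read the network.

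Inverting a two-layer generator is NP-hard in the worst case (Lei et al., 2019) and tractable for random expansive networks (Hand and Voroninski, 2018; Lei et al., 2019). Neither fact decides whether the evidence of a typical model can be certified. Park et al. (2019) approximate a ReLU VAE by its local linearization, and Theorem 1 gives a computable error bound for this approximation. For smooth posteriors, computable bounds for the Laplace approximation were obtained by Kasprzak et al. (2022).

The work closest to Theorem 3 is that of Goldwasser et al. (2022). They plant white-box undetectable backdoors in random-feature classifiers and observe that such backdoors obstruct the certification of robustness (see also Bogdanov et al., 2025). Bandeira et al. (2020) derive hardness of certification from undetectable planting. Our construction borrows two further ideas. One is the passage from LWE to Gaussian samples (Bruna et al., 2021; Gupte et al., 2022). The other is the correlation of a ReLU or a threshold with a periodic function (Diakonikolas et al., 2023; Tiegel, 2023). Here the planting takes place around arbitrary trained weights, at nearly the smallest possible width, and for a whole test set at once. Our perturbation model is that of smoothed analysis (Spielman and Teng, 2004), which Daniely et al. (2023) applied to the learning of networks.

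## 3 THEORETICAL STUDY

The first subsection defines the model and the notion of a certificate. The second constructs a certificate and shows that it is tight for narrow decoders. The third contains the main result, Theorem 3, and the fourth derives the threshold.

### 3.1 Certified Bounds

We consider the Gaussian VAE
$$p(z)=\mathcal N(0,I_d),\qquad p(x|z)=\mathcal N(g(z),\sigma^2I_D),\qquad g(z)=A\,\phi(Wz+b), \tag{3}$$
where $\phi(t)=\max(t,\alpha t)$ acts coordinatewise and $0<\alpha<1$. The matrix $W\in\mathbb R^{m\times d}$ has rows $w_i$, and $A\in\mathbb R^{D\times m}$ has columns $a_i$. Every such model satisfies the *trivial bound*
$$\log p(x)\le T:=-\tfrac D2\log(2\pi\sigma^2).$$

We let $D\to\infty$. The numbers $d\le m$ and the size $N$ of the test set are at most a fixed power of $D$, and $d$ is at least a fixed positive power of $D$. The parameters $\sigma,\alpha,\varepsilon$, and $\eta,K$ below, are constants. The symbol $\tilde O$ hides powers of $\log D$, and "with high probability" means with probability $1-o(1)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. As usual, we suppress the rounding of real numbers to polynomially many bits.

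**Weights.** The weights are arbitrary *base weights* plus noise:
$$W=\bar W+\frac{\eta}{\sqrt d}G_1,\qquad b=\bar b+\eta G_2,\qquad A=\bar A+\frac{\eta}{\sqrt m}G_3. \tag{4}$$
The arrays $G_l$ have independent standard Gaussian entries, and $\eta\in(0,1]$ may be arbitrarily small. We require only the normalization
$$|\bar w_i|,|\bar b_i|\le K,\quad \|\bar W\|\le K\sqrt{m/d},\quad |\bar a_i|\le K\sqrt{D/m},\quad\|\bar A\|\le K\big(1+\sqrt{D/m}\big), \tag{5}$$
and that the mean decoder $\bar g=\mathbb Eg$ is $K\sqrt{D/d}$-Lipschitz. The last condition says that a latent move of length $\sqrt d$ changes a typical pixel by $O(1)$.

**Data.** Each test point $x_j$ comes with a code $z_j$. We treat two cases.

- *Real data.* The pairs $(x_j,z_j)$ are arbitrary and fixed, with $|z_j|\le2\sqrt d$ and $|x_j-\bar g(z_j)|\le K\sqrt D$. For example, $z_j$ may come from an encoder.
- *Simulated data.* We have $x_j=g(z_j)+\sigma\xi_j$, with independent standard Gaussian $z_j$ and $\xi_j$. Then $z_j$ is an exact posterior sample.

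An *instance* $\mathcal I$ consists of $(W,b,A)$ and the pairs $(x_j,z_j)$. Its evidence is $\mathcal L(\mathcal I)=\frac1N\sum_j\log p(x_j)$.

**Definition 1.** A *certificate with error $\delta$* is a randomized polynomial-time algorithm $U$ such that, on every instance, $U\ge\mathcal L$ with probability at least $1-\delta$ over the randomness of $U$.

Thus validity is required everywhere, whereas tightness will be required only on the random instances above. We first locate the true evidence.

**Lemma 1.** *Let $g$ be any decoder whose Lipschitz constant is at most a fixed power of $D$. If $|z|\le3\sqrt d$ and $|x-g(z)|=O(\sqrt D)$, then some Gaussian encoder centered at $z$ satisfies*
$$\log p(x)\ge\mathrm{ELBO}\ge\log p(x|z)-O(d\log D).$$

*Proof.* Let $\Lambda\ge1$ bound the Lipschitz constant, and take $z'\sim\mathcal N(z,I/(\Lambda^2dD))$. Then
$$\mathbb E|x-g(z')|^2\le\big(|x-g(z)|+D^{-1/2}\big)^2=|x-g(z)|^2+O(1).$$
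The Kullback–Leibler divergence of this encoder from the prior is $O(d\log D)$. ∎

**Proposition 1.** *For simulated data and $d\le D^{1-\varepsilon}$, with high probability all $j$ satisfy*
$$\log p(x_j)=\log p(x_j|z_j)+O(d\log D)=T-D/2+o(D).$$

*Proof.* Lemma 1 gives the lower estimate. For the upper one, apply Markov's inequality and a union bound to $\mathbb E\,[p(x_j)/p(x_j|z_j)]=1$. Finally, $\log p(x_j|z_j)=T-|\xi_j|^2/2$. ∎

**Remark 1.** The upper estimate is the argument behind bidirectional Monte Carlo. It is not a certificate, since it relies on the promise that the data came from the model. We now give a bound that needs no promise.

### 3.2 Certifying Evidence for Narrow Decoders

Fix any weights, a point $x$, an *anchor* $z\in\mathbb R^d$, and $\tau>0$. With the convention $\phi'(0)=1$, put
$$t=Wz+b,\qquad r=x-g(z),\qquad v=A^\top r,\qquad J=A\operatorname{diag}(\phi'(t))W.$$
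The affine decoder $z+h\mapsto g(z)+Jh$ has the explicit marginal density
$$p_0(x)=\mathcal N\big(x;\,g(z)-Jz,\ \sigma^2I+JJ^\top\big).$$
Writing $s_{\min}(A)=\min_{|u|=1}|Au|$, define
$$\lambda=\alpha\,s_{\min}(A)\,s_{\min}(W),\qquad B=\Big\|\sum_i\frac{|v_i|\,w_iw_i^\top}{4\max(|t_i|,\tau)}\Big\|,\qquad\beta=\tau\sum_{i:\,|t_i|<\tau}|v_i|.$$

**Theorem 1.** *Suppose that $D\ge2$, $\lambda>0$ and $B\le\lambda^2/4$. Let $R$ be the smallest number satisfying*
$$R\ge\frac{8|J^\top r|}{\lambda^2},\qquad\frac{\lambda^2R^2}8\ge\beta+\sigma^2\log\frac{D\,p(x|z)}{p_0(x)}. \tag{6}$$
*Let $W_S$ consist of the rows of $W$ with $|t_i|\le R|w_i|$, and put $\nu=\|A\|\,\|W_S\|$. Then*
$$|\log p(x)-\log p_0(x)|\le\Gamma:=\frac{\beta+R^2\big(B+\nu\|J\|+\nu^2/2\big)}{\sigma^2}+\frac2D. \tag{7}$$

*Proof.* For $h\in\mathbb R^d$, put $u=Wh$ and $\Delta=g(z+h)-g(z)$. Then $\Delta=Jh+Ak$, where
$$k_i=\phi(t_i+u_i)-\phi(t_i)-\phi'(t_i)u_i,\qquad|k_i|\le(|u_i|-|t_i|)_+.$$
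The inequality $|u_i|\le c+u_i^2/(4c)$ with $c=\max(|t_i|,\tau)$ gives
$$|\langle v,k\rangle|\le B|h|^2+\beta. \tag{8}$$
All slopes of $\phi$ are at least $\alpha$, so $|\Delta|\ge\lambda|h|$ and $|Jh|\ge\lambda|h|$. Moreover,
$$\sigma^2\log\frac{p(x|z+h)}{p(x|z)}=\langle J^\top r,h\rangle+\langle v,k\rangle-\frac{|\Delta|^2}2. \tag{9}$$
The same identity with $k=0$ holds for the affine decoder.

Suppose that $|h|>R$. By (6) and (8), the right side of (9) is at most $\beta-\lambda^2|h|^2/8$. Hence the likelihood at $z+h$ is at most $p_0(x)/D$ for both decoders. This region therefore contributes at most $p_0(x)/D$ to either marginal density.

Suppose that $|h|\le R$. Then $k$ is supported on the rows of $W_S$, so $|Ak|\le\nu R$. By (8) and (9), the two log-likelihoods differ by at most $\Gamma'=\Gamma-2/D$.

Integrating against the prior, we obtain
$$e^{-\Gamma'}(1-1/D)\le p(x)/p_0(x)\le e^{\Gamma'}+1/D,$$
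which implies (7). ∎

All quantities in Theorem 1 are computed by linear algebra. Return $\log p_0(x)+\Gamma$ when its hypotheses hold and $T$ otherwise, and average over the test set. This is a certificate with error $0$. The next theorem, proved in Appendix A, describes its quality.

**Theorem 2.** *Let $dD^\varepsilon\le m\le D^{1-\varepsilon}$, and let the data be simulated. With high probability, the hypotheses of Theorem 1 hold for all test points in each of the following cases, with the stated bound on $\Gamma$.*

1. *If $d\le D^{1/2-\varepsilon}$, the anchor $z_j$ and $\tau=\sqrt{d/D}$ give $\Gamma=\tilde O(dD^{-\varepsilon/2})$.*
2. *If $d\le D^{\varepsilon/6}$, an anchor computed in polynomial time from the weights and $x_j$ alone, and $\tau=d/\sqrt D$, give $\Gamma=\tilde O(D^{-\varepsilon/12})$.*

**Remark 2.** When $m>D$ we have $\lambda=0$, and Theorem 1 says nothing. We show next that no other method can repair this once $m\ge D^{1+\varepsilon}$.

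### 3.3 Hiding Evidence in Wide Decoders

Two sequences of distributions are *indistinguishable* if, for every polynomial-size family of circuits, the acceptance probabilities eventually differ by less than any inverse polynomial.

**Assumption 1 (LWE).** There are a polynomially bounded modulus $Q=Q(n)\ge n^2$ and a distribution of integer errors with $|e|\le Q/n$ that have the following property. Let $s\in\{0,1\}^n$ and $c_i\in\mathbb Z_Q^n$ be uniform, and let $e_i$ be errors, all independent. Then any polynomial number of pairs $(c_i,\langle c_i,s\rangle+e_i\bmod Q)$ is indistinguishable from uniform pairs.

This binary-secret form follows from the standard LWE assumption (Regev, 2009) with polynomial modulus and inverse-polynomial noise rate (Brakerski et al., 2013; Micciancio, 2018). Some complexity assumption is unavoidable, because the evidence can be approximated with an NP oracle (Stockmeyer, 1983).

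**Theorem 3.** *Suppose that Assumption 1 holds and $d\le D^{1-\varepsilon}$. Let $m\ge ND^{1+\varepsilon}$ for real data, or $m\ge(N+D)D^\varepsilon$ for simulated data. Then, for all normalized base weights, there is a random instance $\mathcal I^*$, indistinguishable from $\mathcal I$, such that with high probability*
$$\mathcal L(\mathcal I^*)\ge T-o(D).$$
*For real data, $\mathcal I^*$ has the same test set as $\mathcal I$.*

The idea is to make the noise in the output weights of each neuron a rapidly oscillating function of its pre-activation at a secret code. LWE makes these oscillations look like fresh noise. At the secret code, however, they correlate with the kink of $\phi$, so the contributions of the $m$ neurons add up instead of cancelling. The following lemma computes this correlation. Let $f$ be the density of $\mathcal N(0,\eta^2)$.

**Lemma 2.** *If $t\sim\mathcal N(\mu,\eta^2)$, $\omega\ge1$ and $\chi\in\mathbb R$, then*
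$$-\mathbb E[\cos(\omega t+\chi)\,\phi(t)]=\frac{(1-\alpha)f(\mu)\cos\chi}{\omega^2}+O\Big(\frac{1+|\mu|}{\omega^3}\Big).$$

*Proof.* The function $F(t)=\phi(t)f(t-\mu)$ is continuous, and it is smooth away from $0$. At $0$, its first derivative jumps by $(1-\alpha)f(\mu)$ and its second derivative jumps by $O(1)$. Also $\int_{t\ne0}|F'''|=O(1+|\mu|)$. Three integrations by parts on each half-line give
$$\int e^{\mathrm i\omega t}F(t)\,dt=-\frac{(1-\alpha)f(\mu)}{\omega^2}+O\Big(\frac{1+|\mu|}{\omega^3}\Big).$$
Multiply by $e^{\mathrm i\chi}$ and take real parts. ∎

*Proof of Theorem 3.* Put
$$n=\min\big(d,\lfloor D^{\varepsilon/11}\rfloor\big),\quad\gamma=\frac{\sqrt{nd}}\eta,\quad\rho=\frac{\sqrt d}{n^{3/2}},\quad\omega=\frac{2\pi\gamma}\rho=\frac{2\pi n^2}\eta,\quad\kappa=\frac\eta{n\sqrt m}.$$
All dimensions are polynomial in $n$. For simulated data, we draw the codes first. Except with exponentially small probability they satisfy $|z_j|\le2\sqrt d$, which we assume from now on.

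**Step 1: the construction.** The input consists of uniform $c_1,\dots,c_m\in\mathbb Z_Q^n$ and an array $(y_{ji})\in\mathbb Z_Q^{N\times m}$. Each row of the array is either *uniform* or *structured*. A structured row is given by $y_{ji}=\langle c_i,s_j\rangle+e_{ji}$, with its own secret and errors. Applying Assumption 1 to one row at a time gives:

> (H) Replacing any set of structured rows by uniform rows cannot be detected, even by a circuit that knows the secrets of the remaining rows.

Add an independent uniform number from $[0,1)$ to every input entry and divide by $Q$. This gives $\tilde c_i\in[0,1)^n$ and $\tilde y_{ji}\in[0,1)$.

*First layer.* Let $w_i'$ denote the first $n$ coordinates of $w_i$. Draw $w_i'$ from its Gaussian law in (4), conditioned on
$$\gamma w_i'\equiv\tilde c_i\pmod 1. \tag{10}$$
This requires only one-dimensional discrete Gaussian sampling. Draw the rest of $W$, and $b$, independently according to (4).

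Under (4), the coordinates of $\gamma w_i'$ have variance $n$. By Poisson summation, their fractional parts have density $1+O(e^{-n})$. Since $\tilde c_i$ is uniform, the law of $(W,b)$ is within total variation $O(mne^{-n})$ of (4). It is independent of the secrets.

*Second layer.* Let $G'$ and $G''$ be independent standard Gaussian $D\times m$ matrices. Put
$$A'=\bar A+\frac{\eta\sqrt{1-n^{-2}}}{\sqrt m}G',\qquad g'(z)=A'\phi(Wz+b).$$
Let $r_j=x_j-g'(z_j)$ for real data and $r_j=\sigma\xi_j$ for simulated data. Define
$$\mu_j=\kappa\sqrt{\frac\pi2}\,\frac{1-\alpha}{\omega^2}\sum_if\big(\langle w_i,z_j\rangle+\bar b_i\big).$$
Let $M$ be the $D\times N$ matrix with columns $M_j=r_j/\mu_j$. If its norm exceeds $1$, replace it by $0$.

Let $V_{ji}$ be independent copies of the length of a standard Gaussian vector in the plane, so that $\mathbb EV_{ji}=\sqrt{\pi/2}$. Finally, put
$$Z_{ji}=-V_{ji}\cos\big(\omega(\langle w_i,z_j\rangle+b_i)+2\pi\tilde y_{ji}\big),$$
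$$A=A'+\kappa\big(MZ+(I-MM^\top)^{1/2}G''\big). \tag{11}$$
For simulated data, set $x_j=g(z_j)+\sigma\xi_j$. The construction takes polynomial time and does not use the secrets.

**Step 2: all rows uniform.** The phases in $Z$ are then independent and uniform, whatever the values of $W,b,G',\xi$. By the Box–Muller formula, $Z$ is a standard Gaussian matrix independent of these variables. The same is then true of the matrix multiplying $\kappa$ in (11). Hence the output has the law of $\mathcal I$, up to total variation $O(mne^{-n})$.

Define $\mathcal I^*$ to be the output when all rows are structured. By (H), it is indistinguishable from $\mathcal I$.

**Step 3: common estimates.** The law of $(W,b,G',\xi)$ does not depend on which rows are structured. We claim that, with high probability,
$$\|W\|=O(\sqrt{m/d}),\quad|b|=O(\sqrt m),\quad\max_j|r_j|=O(\sqrt D),\quad\|(r_1,\dots,r_N)\|^2=O(mD^{-\varepsilon}). \tag{12}$$
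The first two bounds are standard Gaussian norm estimates. So are the last two for simulated data, where $\|(r_1,\dots,r_N)\|^2=O(N+D)$.

For real data, work under (4) and put $t=Wz_j+b$. This vector has independent Gaussian coordinates of variance at most $5$, and
$$g'(z_j)-\bar g(z_j)=\bar A\big(\phi(t)-\mathbb E\phi(t)\big)+(A'-\bar A)\phi(t).$$
By (5), the norm of the first term has second moment $O(D)$ and is an $O(1)$-Lipschitz function of $t$. Given $t$ with $|t|=O(\sqrt m)$, the second term is Gaussian with covariance $O(1)I$. Gaussian concentration yields $\max_j|r_j|=O(\sqrt D)$. Consequently $\|(r_1,\dots,r_N)\|^2=O(ND)$, which proves (12).

On the event (12), $|Wz_j+\bar b|=O(\sqrt m)$, so at least half of the coordinates of this vector are $O(1)$. Therefore
$$\sum_if\big(\langle w_i,z_j\rangle+\bar b_i\big)=\Theta(m),\qquad\mu_j=\Theta(\sqrt m/n^5). \tag{13}$$
It follows that $\|M\|^2=O(n^{10}D^{-\varepsilon})=O(1/n)$, so $M$ is not replaced by $0$.

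**Step 4: one structured row.** Suppose that only row $j$ is structured. Define the *secret code*
$$z_j^*=z_j+\rho\,(s_j,0),\qquad|z_j^*-z_j|\le\sqrt d/n.$$
We show that, uniformly in $j$,
$$\big|g(z_j^*)-g'(z_j)-r_j\big|=O_P(\sqrt D/n). \tag{14}$$

Put $t^*=Wz_j^*+b$ and $Y=\kappa\sum_iZ_{ji}\phi(t_i^*)$. By (11),
$$g(z_j^*)=g'(z_j^*)+\frac Y{\mu_j}\,r_j+\kappa\,\tilde G\phi(t^*), \tag{15}$$
where $\tilde G$ collects the contributions of $G''$ and of the other rows of $Z$. We treat the three terms in turn.

*First term.* Fix $s_j$, work under (4), and put $h=z_j^*-z_j$. The difference $g'(z_j^*)-g'(z_j)$ is a sum of independent contributions of the neurons, with total mean $\bar g(z_j^*)-\bar g(z_j)$. Hence
$$\mathbb E|g'(z_j^*)-g'(z_j)|^2\le K^2\frac Dd|h|^2+\sum_i\mathbb E|a_i'|^2\,\mathbb E\langle w_i,h\rangle^2=O\Big(\frac Dd|h|^2\Big)=O\Big(\frac D{n^2}\Big).$$

*Second term.* Since $s_j$ is an integer vector, (10) shows that $\tilde y_{ji}$ and $\gamma\langle w_i',s_j\rangle$ agree modulo $1$, up to an error of at most $(|e_{ji}|+n+1)/Q\le3/n$. As $\omega\rho=2\pi\gamma$, this means that
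$$Z_{ji}=-V_{ji}\cos(\omega t_i^*+\chi_i),\qquad|\chi_i|\le6\pi/n,$$
where $\chi_i$ does not depend on $b$.

Condition on $z_j$, $s_j$, $(\chi_i)$ and $W$, with $\|W\|$ as in (12). The summands of $Y$ are then independent. We have $t_i^*\sim\mathcal N(\ell_i,\eta^2)$, where $\ell=Wz_j^*+\bar b$ and $|\ell|=O(\sqrt m)$. By Lemma 2,
$$\mathbb EY=\kappa\sqrt{\frac\pi2}\,\frac{1}{\omega^2}\Big((1-\alpha)\sum_if(\ell_i)\cos\chi_i+O(m/\omega)\Big).$$
Replacing $\cos\chi_i$ by $1$ changes the sum by $O(m/n)$. Since $f$ is Lipschitz, replacing $z_j^*$ by $z_j$ changes it by $O(\sqrt m\,\|W\|\,|h|)=O(m/n)$. By (13), $\mathbb EY=\mu_j(1+O(1/n))$.

Also $\operatorname{Var}Y\le2\kappa^2(|\ell|^2+m\eta^2)=O(n^{-2})$, and $\mu_j\ge1$ for large $D$. Thus $Y/\mu_j=1+O_P(1/n)$, and the second term is within $O_P(\sqrt D/n)$ of $r_j$.

*Third term.* Condition on $W,b,G',\xi$, on $s_j$ and on row $j$ of $Z$. The columns of $\tilde G$ are then independent centered Gaussians with covariance $I-M_jM_j^\top\preceq I$. The third term therefore has norm $O_P(\kappa\sqrt D\,|t^*|)=O_P(\sqrt D/n)$.

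Together with (15), these estimates prove (14).

**Step 5: all rows structured.** A circuit that runs the construction and knows $s_j$ can test the event
$$\big|g(z_j^*)-g'(z_j)-r_j\big|\le\sqrt{D/n}. \tag{16}$$
By (14) and (H), this event has probability $1-o(1)$, uniformly in $j$, also when all rows are structured. By Markov's inequality, with high probability it holds for all but $o(N)$ indices.

The event that $\|A\|=O(1)$ and $\max_j|g(z_j)-g'(z_j)|=O(\sqrt D/n)$ can be tested without any secret. It has high probability in Step 2, so by (H) it has high probability for $\mathcal I^*$.

On this event and (12), both kinds of data satisfy
$$|x_j-g'(z_j)-r_j|=O(\sqrt D/n),\qquad|x_j-g(z_j)|=O(\sqrt D).$$
If (16) holds, Lemma 1 at $z_j^*$ gives $\log p(x_j)\ge T-O(D/n+d\log D)$. For the remaining $o(N)$ indices, Lemma 1 at $z_j$ gives $\log p(x_j)\ge T-O(D)$. Averaging over $j$ completes the proof. ∎

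### 3.4 Threshold for Certification

**Corollary 1.** *Under the hypotheses of Theorem 3, every certificate $U$ with error $\delta$ and every constant $c>0$ satisfy*
$$\mathbb P\big(U(\mathcal I)\le T-cD\big)\le\delta+o(1).$$

*Proof.* The inequality holds for $\mathcal I^*$ by Theorem 3 and Definition 1. The event can be tested in polynomial time, so the inequality also holds for $\mathcal I$. ∎

Since circuits may contain arbitrary advice, the conclusion remains true if $U$ is also given the base weights, an encoder trained for them, and the training set.

Combining Proposition 1, Theorem 2 and Corollary 1 (with $\varepsilon/2$) gives Table 1. In particular, we obtain the following dichotomy.

**Corollary 2.** *Consider simulated data with $N\le D$ and $d\le D^{\varepsilon/6}$, where $\varepsilon<1/2$.*

- *If $dD^\varepsilon\le m\le D^{1-\varepsilon}$, some certificate with error $0$ exceeds the evidence by $o(1)$ with high probability.*
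- *If $m\ge D^{1+\varepsilon}$ and Assumption 1 holds, every certificate with error $\delta$ exceeds the evidence by at least $D/2-o(D)$ with probability at least $1-\delta-o(1)$.*

**Remark 3.** The weights of $\mathcal I^*$ depend on the test set. One might therefore hope to escape Corollary 1 by requiring validity only for fresh test data. The birthday argument of McAllester and Stratos (2020) rules this out as well.

**Corollary 3.** *Let $U$ be a polynomial-time algorithm with the following property. For all fixed weights and every distribution $P$ of pairs $(x,z)$, if the test pairs are drawn independently from $P$, then $U\ge\mathbb E_P\log p(x)$ with probability at least $1-\delta$. Suppose that Assumption 1 holds, $d\le D^{1-\varepsilon}$ and $m\ge(N^2+D)D^\varepsilon$. Then the conclusion of Corollary 1 holds for $U$ on simulated data.*

*Proof.* Apply Theorem 3 with $\varepsilon/2$ and $N'=\lfloor N^2D^{\varepsilon/2}\rfloor$ pairs. Give $U$ the weights and $N$ pairs drawn from these with replacement.

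For $\mathcal I^*$, this is an independent sample from a distribution $P$ with $\mathbb E_P\log p(x)=\mathcal L(\mathcal I^*)$. Hence $U\le T-cD$ with probability at most $\delta+o(1)$, and by indistinguishability the same holds for $\mathcal I$. With high probability no index is drawn twice. In that case the input obtained from $\mathcal I$ is a simulated instance with $N$ pairs. ∎

## 4 APPLICATIONS

We now apply these results to the evaluation of VAEs. Statements about wide decoders use the hypotheses of Theorem 3.

**Case Study on Widened Networks.** Zero base weights in (4) give a Gaussian initialization, so Corollary 2 applies to random decoders. It also applies to trained ones. Take any narrow normalized base network, split each neuron into equally many copies, and divide its output weights among them. The function does not change, and the result is normalized with a constant depending only on $K$. After the perturbation (4), the narrow version has a tight certificate and the wide version has none. By Proposition 1, both have evidence $T-D/2+o(D)$, and both admit a Gaussian encoder with variational gap $O(d\log D)$. A small gap therefore need not be provably small.

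**Bounds That Hold in Expectation.** Consider a polynomial-time estimator whose expectation is at least $\mathcal L$ on every instance, such as the additive version of (2) or TUBE. Suppose its variance is bounded by a polynomial in the dimensions and norms of the input. Average polynomially many runs and add $1$, returning $T$ if the norms exceed a fixed polynomial. This is a certificate with arbitrarily small error. By Corollary 1, the expectation of the estimator is then at least $T-o(D)$ on wide instances, with high probability. So an upper bound in expectation is either trivial on these instances or has no polynomial variance bound. In this sense, the sensitivity to outliers reported by Struski et al. (2023) cannot be removed by a better formula.

**Comparison of Models.** Suppose an efficient procedure may declare that one VAE has higher evidence than another, and makes a false declaration with probability at most $\delta$ on every input. Let the second model be wide, with trivial bound $T$, and let the data be real. Let the first be any fixed model with evidence at most $T-cD$. With high probability the declaration is false for $\mathcal I^*$. It is therefore made for $\mathcal I$ with probability at most $\delta+o(1)$, however much better the first model really is.

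## 5 CONCLUSION

For Gaussian VAEs with two-layer decoders, the possibility of certifying the evidence changes abruptly when the hidden width passes the data dimension. Below this threshold, linearization gives a rigorous and tight interval. Above it, under LWE, the trivial bound is the best efficient certificate to leading order, around every normalized choice of weights.

**Limitation.** The negative result is conditional on LWE. It concerns certification, and does not say that heuristic estimates are wrong on actual trained models. The positive result is valid for all data, but we prove its tightness only for data from the model. We treat one dense hidden layer, so convolutional decoders and the regime $m=D^{1+o(1)}$ remain open. The statements about tightness and hardness are asymptotic, and we report no experiments.

**Societal Impact.** Theorem 3 shows that memorized examples can be concealed in what looks like weight noise. This is relevant to audits that rely on inspecting weights.

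## A MISSING PROOFS

We prove Theorem 2 using two standard facts.

- **(F1)** The singular values of a standard Gaussian $k\times l$ matrix with $k\ge l$ lie within $\sqrt l+u$ of $\sqrt k$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001).
- **(F2)** If $X_i$ are independent positive semidefinite $d\times d$ matrices with $\|X_i\|\le L$, then $\|\sum X_i\|=O(\|\sum\mathbb EX_i\|+L\log(d/p))$ with probability at least $1-p$ (Tropp, 2012).

Fix a test point $x=g(z)+\sigma\xi$. In this appendix, $z$ is its true code and $t=Wz+b$, while the anchor is denoted by $\hat z$. Each estimate below fails with probability at most $D^{-C}$, where $C$ is as large as we like. They therefore hold for all test points at once.

**Norms.** Project $A$ onto the orthogonal complement of an $m$-dimensional subspace containing the columns of $\bar A$. The result is a multiple of a standard Gaussian $(D-m)\times m$ matrix. The same argument applies to $W$. By (F1) and (5),
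$$s_{\min}(A),\|A\|=\Theta(\sqrt{D/m}),\qquad s_{\min}(W),\|W\|=\Theta(\sqrt{m/d}),\qquad\max_i|w_i|=O(1).$$
Hence $\lambda$, the Lipschitz constant of $g$, and the norm of every Jacobian $J$ are $\Theta(\sqrt{D/d})$.

By Sauer's lemma, $g$ has at most $(m+1)^{d+1}$ different Jacobians. Let $P_J$ be the projection onto the range of $J$. Since $\xi$ is independent of the weights, union bounds give
$$\max_J|P_J\xi|=\tilde O(\sqrt d),\qquad\max_i|\langle a_i,\xi\rangle|=\tilde O(\sqrt{D/m}). \tag{17}$$

**Neurons near the kink.** Given $W$ and $z$, the $t_i$ are independent, with densities at most $1/\eta$. For each deterministic $u\in[1/D,1]$, (F2) gives
$$\#\{i:|t_i|\le u\}=\tilde O(mu+1),\qquad\Big\|\sum_{|t_i|\le u}w_iw_i^\top\Big\|=\tilde O\Big(\frac{mu}d+1\Big), \tag{18}$$
$$\Big\|\sum_i\frac{w_iw_i^\top}{\max(|t_i|,u)}\Big\|=\tilde O\Big(\frac md+\frac1u\Big). \tag{19}$$

**Reduction to $B$ and $\beta$.** Suppose that $|\hat z-z|=\tilde O(d/\sqrt D)$, $\beta=O(d)$ and $B\le\lambda^2/4$. The residual at the anchor is $r=\sigma\xi+g(z)-g(\hat z)$, and $|g(z)-g(\hat z)|=\tilde O(\sqrt d)$. By (17), $|J^\top r|=\tilde O(\sqrt D)$. Lemma 1, applied to the affine decoder, gives $\log(p(x|\hat z)/p_0(x))\le O(d\log D)$. Thus (6) yields
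$$R=\tilde O(d/\sqrt D),\qquad\lambda^2R^2=\tilde O(d).$$
Every row of $W_S$ therefore has $|t_i|=\tilde O(d/\sqrt D)$. By (18), $\nu/\lambda=\tilde O\big((d^2/D)^{1/4}+\sqrt{d/m}\big)$. Substituting in (7), we get
$$\Gamma=\tilde O\Big(\beta+d\Big(\frac B{\lambda^2}+\Big(\frac{d^2}D\Big)^{1/4}+\sqrt{\frac dm}\Big)\Big). \tag{20}$$

**Part 1.** Here $\hat z=z$ and $\tau=\sqrt{d/D}$. By (17), $\max_i|v_i|=\tilde O(\sqrt{D/m})$. Then (18) and (19) give
$$\frac B{\lambda^2}=\tilde O\Big(\sqrt{\frac mD}+\sqrt{\frac dm}\Big),\qquad\beta=\tilde O\Big(d\sqrt{\frac mD}+\sqrt{\frac dm}\Big).$$
Each of $\sqrt{m/D}$, $\sqrt{d/m}$ and $(d^2/D)^{1/4}$ is at most $D^{-\varepsilon/2}$. Hence (20) applies and gives $\Gamma=\tilde O(dD^{-\varepsilon/2})$.

**Part 2.** We invert the decoder layer by layer and then take Gauss–Newton steps. With $^+$ denoting the pseudoinverse and $J_l$ the Jacobian at $z^{(l)}$, put
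$$z^{(0)}=W^+\big(\phi^{-1}(A^+x)-b\big),\qquad z^{(l+1)}=z^{(l)}+J_l^+\big(x-g(z^{(l)})\big).$$
The projection of $\xi$ onto the range of $A$ has norm $O(\sqrt m)$. Therefore $|z^{(0)}-z|=O(\sqrt m/\lambda)\le R_0$ for a deterministic $R_0=\Theta(\sqrt{md/D})$, which is polynomially small.

Suppose that $|z^{(l)}-z|\le R_0$. As in the proof of Theorem 1,
$$g(z)-g(z^{(l)})=J_l(z-z^{(l)})+Ak,$$
where $|k_i|\le|\langle w_i,z-z^{(l)}\rangle|$, and $k_i=0$ unless $|t_i|=O(R_0)$. By (18), $|Ak|=o(\lambda)\,|z^{(l)}-z|$. Since $z^{(l+1)}-z=J_l^+(\sigma\xi+Ak)$ and $\|J_l^+\|\le1/\lambda$, (17) gives
$$|z^{(l+1)}-z|\le\tfrac12|z^{(l)}-z|+\tilde O(d/\sqrt D).$$
The last term is $o(R_0)$, so the iterates stay within $R_0$ of $z$. After $O(\log D)$ steps, we obtain an anchor with $|\hat z-z|=\tilde O(\tau)$, where $\tau=d/\sqrt D$.

The pre-activations at $\hat z$ differ from the $t_i$ by $\tilde O(\tau)$. Hence (18) and (19) with $u=\tau$ also hold at $\hat z$, up to logarithmic factors. Moreover, $\max_i|v_i|=\tilde O(\sqrt{dD/m})$. It follows that
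$$\frac B{\lambda^2}=\tilde O\Big(\sqrt{\frac{dm}D}+\sqrt{\frac dm}\Big),\qquad\beta=\tilde O\Big(d^{5/2}\sqrt{\frac mD}+d\sqrt{\frac dm}\Big).$$
Both tend to $0$, so (20) applies and gives
$$\Gamma=\tilde O\Big(d^{5/2}\sqrt{m/D}+d\sqrt{d/m}+d^{3/2}D^{-1/4}\Big).$$
The range of $m$ forces $\varepsilon<1/2$. Since $d\le D^{\varepsilon/6}$, each of the three terms is at most $D^{-\varepsilon/12}$. ∎
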